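# A Short Proof of the Iteration Bound of a Full-Newton Step Infeasible Interior-Point Algorithm for $P_*(\kappa)$-horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the iteration bound of Asadi and Mansouri for their infeasible interior-point algorithm for $P_*(\kappa)$-horizontal linear complementarity problems. We keep their algorithm, their parameters, and their assumption that the starting point dominates some solution. One vector describes both the positivity and the proximity of a new iterate, and we bound it by applying one elementary inequality twice. It follows that, with these parameters, the algorithm never takes a centering step. This removes the factor $\log_2\log_2(32(1+4\kappa))$ from the bound.

**Keywords:** Horizontal linear complementarity problem, infeasible interior-point method, full-Newton step, iteration bound.

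## 1 Introduction

The polynomial theory of interior-point methods (IPMs) began with Karmarkar's algorithm for linear programming (LP) [1]. Kojima et al. [2] extended it to linear complementarity problems (LCPs) with $P_*(\kappa)$ matrices. Infeasible IPMs (IIPMs) need only a positive starting point; for $P_*(\kappa)$-LCPs see Potra and Sheng [3]. Roos [4] gave an IIPM for LP with full Newton steps, in which each feasibility step is followed by a few centering steps. Asadi and Mansouri [5] combined this scheme with Darvay's directions [6] for $P_*(\kappa)$-horizontal LCPs (HLCPs). Their main result [5, Theorem 5.1] assumes that the starting point $(x^0,s^0)=(\rho_pe,\rho_de)$ dominates a solution. It bounds the number of Newton steps needed for accuracy $\varepsilon$ by

$$
50n(1+4\kappa)^2\,\log_2\log_2\big(32(1+4\kappa)\big)\,\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\varepsilon}, \tag{1}
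$$

where $r^0$ is the initial residual.

Roos [7] later showed how to dispense with centering steps in LP. One-step methods followed for monotone LCPs [8], for HLCPs [9, 10], and for other directions in LP [11]. Recently, Lee and Yun [12] analyzed a class of directions containing Darvay's for $P_*(\kappa)$-LCPs, with centering steps. With or without centering, the usual analysis [5, 11, 12] goes through the sum of the squared norms of the two scaled directions. It proves a positivity criterion and a proximity estimate in terms of this sum. It then bounds the sum by splitting off a particular solution of the residual equation, which in [5, 12] is estimated through $\|x\|_1$ and $\|s\|_1$.

In this paper we prove the theorem of [5], under the same assumptions and for the same algorithm, by a more direct route based on two observations.

* In scaled variables the new iterate is $(e+q,\,e-q)$ for a single vector $q$. Positivity and proximity can both be read off from $\|q\|$.
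* The new iterate has the same residual as a point on the segment from the current iterate to a solution. Comparing the two points bounds $\|q\|$.

We need no existence theorem for central paths, no continuity argument in the step length, no least-norm problem, no bound on $\|x\|_1$ or $\|s\|_1$, and no quadratic convergence result.

The proof invokes no outside result, but several of its ingredients are known. Eliminating centering is Roos's idea [7]. The vector $q$ (up to a factor 2) and the product formula in (8) come from Darvay's feasible method [6], and a similar factorization is used for a feasible step by Ma, Végh and Vladu [13]. Lemma 3.1 restates the $P_*(\kappa)$ property, and its application to a difference of squares goes back to [2, Lemma 3.4]. Lemma 3.2 is a form of a standard IIPM estimate; see [3], [5, Lemma 4.6] and [12, Lemma 4.4]. The last two discard the term $s^Tx^*+x^Ts^*$, which is the only one we need. Comparing a Newton step with the direction toward a solution is familiar from local convergence analysis, as in [14]. Our contribution is the short argument obtained by combining these ideas.

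Section 2 states the problem. Section 3 recalls the algorithm and proves two tools. Section 4 analyzes one step, Section 5 counts the steps, and Section 6 concludes.

As for notation, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. Products, quotients, powers and inequalities of vectors are componentwise. We write $K:=1+4\kappa\ge1$.

## 2 Preliminaries

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for $x,s\in\mathbb R^n$ with

$$
Qx+Rs=b,\qquad x,s\ge0,\qquad x^Ts=0. \tag{$P$}
$$

We make the two assumptions of [5] throughout. First, $(Q,R)$ is a $P_*(\kappa)$-pair for some $\kappa\ge0$, that is,

$$
Qu+Rw=0\quad\Longrightarrow\quad u^Tw+4\kappa\sum_{i:\,u_iw_i>0}u_iw_i\ \ge\ 0. \tag{2}
$$

Second, $\rho_p,\rho_d>0$ are given, and $(P)$ has a solution $(x^*,s^*)$ with

$$
\|x^*\|_\infty\le\rho_p,\qquad \|s^*\|_\infty\le\rho_d. \tag{3}
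$$

The residual of a pair is $r(x,s):=b-Qx-Rs$. It is an affine function that vanishes at $(x^*,s^*)$. For $x,s>0$ and $\mu>0$, proximity is measured by

$$
\delta(x,s;\mu):=\|e-v\|,\qquad\text{where } v:=\sqrt{\frac{xs}{\mu}}.
$$

## 3 Infeasible full-Newton step IPM

### 3.1 The perturbed problem

The starting data are

$$
x^0=\rho_pe,\qquad s^0=\rho_de,\qquad \mu^0=\rho_p\rho_d,\qquad r^0=r(x^0,s^0).
$$

For $0<\nu\le1$, a pair is feasible for the perturbed problem if

$$
r(x,s)=\nu r^0,\qquad x,s\ge0. \tag{$P_\nu$}
$$

The barrier parameter is always tied to $\nu$ by $\mu=\nu\mu^0$.

### 3.2 Description of the algorithm

A feasibility step moves from $(x,s)>0$ to $(x^f,s^f)=(x+\Delta x,\,s+\Delta s)$, where

$$
\begin{aligned}
Q\Delta x+R\Delta s&=\theta\nu r^0,\\
s\Delta x+x\Delta s&=2\mu v(e-v).
\end{aligned}\tag{4}
$$

A centering step is the same with $0$ in place of $\theta\nu r^0$. The parameters chosen in [5] are

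$$
\tau=\frac1{32K},\qquad \theta=\frac1{50nK^2}. \tag{5}
$$

**Algorithm 1** (Algorithm 2 of [5])

```
Input: accuracy ε > 0; bounds ρ_p, ρ_d; τ and θ as in (5).
x := x⁰;  s := s⁰;  μ := μ⁰;  ν := 1;
while max(nμ, ‖r(x,s)‖) ≥ ε do
    take a feasibility step;
    μ := (1−θ)μ;  ν := (1−θ)ν;
    while δ(x,s;μ) ≥ τ do
        take a centering step;
    end
end
```

In line with this stopping rule, we call $(x,s)>0$ an *$\varepsilon$-solution* if $\delta(x,s;\mu)\le\tau$ and $\max\{n\mu,\|r(x,s)\|\}<\varepsilon$ for some $\mu>0$. Theorem 5.1 also covers the convention that requires $x^Ts<\varepsilon$.

### 3.3 Some useful tools

The first lemma is our only use of (2). It applies in particular to the difference of any two pairs with the same residual.

**Lemma 3.1.** *Let $Qu+Rw=0$ and $uw=\alpha-\beta$ with vectors $\alpha,\beta\ge0$. Then $e^T\beta\le K\,e^T\alpha$.*

*Proof.* Since $uw\le\alpha$ and $\alpha\ge0$, the sum in (2) is at most $e^T\alpha$. Hence $0\le e^T\alpha-e^T\beta+4\kappa\,e^T\alpha$. □

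It follows that the square system (4) has a unique solution whenever $x,s>0$. Indeed, a solution of the homogeneous system has $\Delta x\Delta s=-(s/x)(\Delta x)^2$. The lemma with $\alpha=0$ gives $\Delta x=0$, and then $\Delta s=0$.

**Lemma 3.2.** *If $(x,s)$ is feasible for $(P_\nu)$, then*

$$
s^Tx^*+x^Ts^*\le K\,(x^Ts+n\mu).
$$

*Proof.* Put $(\tilde x,\tilde s)=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$. By (3), $x^*\le\tilde x\le x^0$ and $s^*\le\tilde s\le s^0$. For each $i$ we have $x_i^*=0$ or $s_i^*=0$, so $\tilde x_i=\nu x_i^0$ or $\tilde s_i=\nu s_i^0$. In both cases $\tilde x_i\tilde s_i\le\nu x_i^0s_i^0=\mu$.

The pairs $(x,s)$ and $(\tilde x,\tilde s)$ both have residual $\nu r^0$, and

$$
(x-\tilde x)(s-\tilde s)=(xs+\tilde x\tilde s)-(s\tilde x+x\tilde s).
$$

So Lemma 3.1 gives

$$
s^Tx^*+x^Ts^*\le s^T\tilde x+x^T\tilde s\le K(x^Ts+\tilde x^T\tilde s)\le K(x^Ts+n\mu).\qquad\square
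$$

## 4 Analysis of the feasibility step

In this section we suppose that

$$
x,s>0,\qquad r(x,s)=\nu r^0,\qquad \delta(x,s;\mu)<\tau, \tag{6}
$$

and show that (6) holds again after a feasibility step and the update of $\mu$ and $\nu$.

The first equation of (4) gives

$$
r(x^f,s^f)=(1-\theta)\nu r^0. \tag{7}
$$

Adding $2xs=2\mu v^2$ to the second equation gives $sx^f+xs^f=2\mu v$. After multiplication by $v/(xs)$ this reads $vx^f/x+vs^f/s=2e$. Hence there is a vector $q$ such that

$$
\frac{vx^f}{x}=e+q,\qquad \frac{vs^f}{s}=e-q,\qquad\text{and so}\qquad x^fs^f=\mu(e-q^2). \tag{8}
$$

### 4.1 An upper bound for $\|q\|$

**Lemma 4.1.** *If (6) holds, then $\|q\|<\dfrac1{10\sqrt K}$.*

*Proof.* By (7), the pair $(1-\theta)(x,s)+\theta(x^*,s^*)$ has the same residual as $(x^f,s^f)$. Thus

$$
u=x^f-(1-\theta)x-\theta x^*,\qquad w=s^f-(1-\theta)s-\theta s^*
$$

satisfy $Qu+Rw=0$. Put

$$
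p=e-(1-\theta)v,\qquad g=\frac{vx^*}{x}\ge0,\qquad h=\frac{vs^*}{s}\ge0 .
$$

By (8), $vu/x=p+q-\theta g$ and $vw/s=p-q-\theta h$. Multiplying these, we get

$$
\frac{uw}{\mu}=\Big(p-\tfrac\theta2(g+h)\Big)^2-\Big(q-\tfrac\theta2(g-h)\Big)^2 .
$$

Lemma 3.1 now yields

$$
\big\|q-\tfrac\theta2(g-h)\big\|\le\sqrt K\,\big\|p-\tfrac\theta2(g+h)\big\|.
$$

Since $\|g\pm h\|\le e^T(g+h)$ and $K\ge1$, the triangle inequality gives

$$
\|q\|\le\sqrt K\,\big(\|p\|+\theta\,e^T(g+h)\big). \tag{9}
$$

From $p=(1-\theta)(e-v)+\theta e$ we have $\|p\|\le\tau+\theta\sqrt n$. Next, by Lemma 3.2,

$$
v^T(g+h)=\frac{s^Tx^*+x^Ts^*}{\mu}\le K\big(\|v\|^2+n\big).
$$

By (6), every $v_i$ lies between $\frac{31}{32}$ and $\frac{33}{32}$. Therefore

$$
e^T(g+h)\le\tfrac{32}{31}\Big(\big(\tfrac{33}{32}\big)^2+1\Big)Kn<2.2\,Kn .
$$

Finally, (5) gives $\theta\sqrt n\le\theta Kn=\frac1{50K}$. Substituting in (9), we obtain

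$$
\|q\|\le\frac1{\sqrt K}\Big(\frac1{32}+\frac1{50}+\frac{2.2}{50}\Big)<\frac1{10\sqrt K}.\qquad\square
$$

### 4.2 Positivity and proximity after the step

**Theorem 4.2.** *If (6) holds, then it also holds for $(x^f,s^f)$ with $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$.*

*Proof.* The residual condition is (7). Since $\|q\|<1$, (8) shows that $x^f,s^f>0$. Using $|1-\sqrt t\,|\le|1-t|$ for $t\ge0$, and then (8), Lemma 4.1 and $\theta\le\frac1{50}$, we find

$$
\begin{aligned}
\delta(x^f,s^f;\mu^+)&\le\Big\|e-\frac{e-q^2}{1-\theta}\Big\|
\le\frac{\|q\|^2+\theta\sqrt n}{1-\theta}\\
&\le\frac{50}{49}\Big(\frac1{100K}+\frac1{50K}\Big)=\frac3{98K}<\frac{3}{96K}=\tau.\qquad\square
\end{aligned}
$$

## 5 Complexity analysis

Put $M=\max\{(x^0)^Ts^0,\|r^0\|\}$. As is implicit in (1), we take $0<\varepsilon<M$; otherwise the gap and the residual norm are at most $\varepsilon$ from the start.

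**Theorem 5.1.** *Let $(Q,R)$ be a $P_*(\kappa)$-pair, and let $(P)$ have a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. For $0<\varepsilon<M$, put*

$$
L=50n(1+4\kappa)^2\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\varepsilon}.
$$

*Then Algorithm 1, started at $(\rho_pe,\rho_de)$ with the parameters (5), is well defined, takes no centering step, and finds an $\varepsilon$-solution in at most $\lceil L\rceil$ Newton steps. If $x^Ts$ replaces $n\mu$ in the stopping rule, it stops after at most $\lceil L\rceil+1$ steps.*

*Proof.* The starting point satisfies (6) with $\nu=1$ and $\delta=0$. By Theorem 4.2 and induction, (6) holds after every update of $\mu$ and $\nu$, so the inner loop is never entered. After $k\ge1$ steps we have $\nu=(1-\theta)^k$, and hence

$$
\max\{n\mu,\|r(x,s)\|\}=(1-\theta)^kM<\exp(-k\theta)\,M .
$$

The right-hand side is at most $\varepsilon$ once $k\ge L$. By (8), $(x^f)^Ts^f\le n\mu$, so one further step also brings the gap below $\varepsilon$. □

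Theorem 5.1 contains the theorem of [5]. Indeed, denote the number in (1) by $B$. Then $B\ge L\log_25>2L$. If $B>1$, treating $L\le1$ and $L>1$ separately gives $\lceil L\rceil\le B$ and $\lceil L\rceil+1\le\lceil B\rceil$. In the degenerate case $B\le1$, Algorithm 1 takes exactly one step, so there (1) must be read as rounded up.

## 6 Concluding remarks and further research

The bound of Asadi and Mansouri follows from comparing an iterate with a point of equal residual on a segment that ends at a solution. The segment starts at the initial point in Lemma 3.2 and at the current point in Lemma 4.1. Under (2), (3) and (5), these two comparisons show that the centering loop is never used.

The same proof works for any positive starting point with $x^0s^0=\mu^0e$, $x^0\ge x^*$ and $s^0\ge s^*$. The symmetric form (8), however, depends on the square-root direction. It would be interesting to know whether the whole class of directions in [12] admits an equally short analysis.
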